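\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}

\title{Noise Limits of Extremum Seeking through a Wave PDE\\ with Distributed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well an extremum seeking controller can perform when a smooth, strongly concave map is driven by the spatial integral of an undamped wave PDE and the sensors carry white noise. Under white actuator jitter of any positive intensity, no controller that measures only the input and output of the map keeps the expected loss bounded: the best mean loss over $[0,T]$ has exact order $(\log T)^{2/3}$. For jitter of the same intensity and short correlation time $\tau$, the growth stops at order $(\log(1/\tau))^{2/3}$. If the integral carries a nonnegative weight of bounded variation, a bounded mean loss is attainable under white jitter if and only if the modal coefficients of the weight are absolutely summable. For the uniform weight, a noisy rate sensor restores boundedness. Finally, for that weight, without jitter and with only the map output measured, an unknown initial state of bounded energy makes the minimax mean loss of order $T^{-4/9}$. The lower bounds cover all causal controllers. They are matched, up to constants, by an explicit controller with unconstrained effort that knows the PDE, the noise parameters and curvature bounds on the map.
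\end{abstract}

\noindent\textbf{Key words:} Extremum seeking; distributed wave models; fundamental limits; measurement noise; minimax regret; boundary control.

\section{Introduction}

Extremum seeking control (ESC) locates the optimum of an unknown map by probing its input and correlating the response with the probe \cite{KW00}. When the probe has to cross a partial differential equation (PDE) before reaching the map, the usual design compensates for the PDE and then applies averaging. This has been done for delays \cite{OKT17}, diffusion \cite{FKKO18}, waves \cite{OK21}, distributed diffusion \cite{COK25} and beams \cite{BAOK26}. Unbiased convergence through delays and diffusion was obtained in \cite{YDK24}, and \cite{GD26} treats a diffusion system using cost measurements alone.

Muchave, Coutinho, Oliveira and Krsti\'c \cite{MCOK26} introduced the case in which the map input $\Theta$ is the integral of the displacement of an undamped string. Their Theorem~1 gives, without noise, the ultimate bound $\limsup|y-y^*|=\Oo(a^2+1/\omega^2)$ on the map output $y$, for a probe of amplitude $a$ and frequency $\omega$. Their control law uses $y$, $\Theta$, and two integrals of the PDE state that amount to $\dot\Theta$ and $\ddot\Theta$. It is natural to try to replace these integrals by an observer, and to ask that some ultimate bound survive small noise. We show that the two improvements are incompatible, whatever the observer and the controller.

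Noise limits are well understood in the absence of a PDE. For a static, smooth, strongly concave map, the best mean loss over a horizon $T$ has order $T^{-1/2}$ \cite{Sh13}. Drifting maps are studied in \cite{BGZ15}. For maps with Lipschitz dependence on one observed covariate, the order is $T^{-2/5}$ or $T^{-1/3}$, up to logarithms and depending on the assumptions \cite{CG21,ALPT24}. In linear theory, the quadratic Gaussian problem for undamped structures with collocated rate sensors has a closed-form solution \cite{Ba91}, and conditions for optimal feedback operators to be nuclear are known \cite{CMS07}. These linear results are the precedent for the summability condition found below. They do not cover ESC, where the map is unknown and the information in the sensor depends on the loss being incurred. We know of no published lower bound under noise for the plant of \cite{MCOK26}.

The contributions concern maps with curvature between two positive constants, a string of length $D$, and white noise on every sensor.
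\begin{enumerate}
\item Let the actuator have jitter of level $\varepsilon>0$ and correlation time $\tau\in[0,D]$, and let $\sigma>0$ be the noise level on $y$. If only $y$ and $\Theta$ are measured, the best mean loss has exact order $(\sigma\varepsilon\Lambda)^{2/3}$ for large $\Lambda=\log\min\{T/D,D/\tau\}$ (Theorem~\ref{th:log}). For white jitter it diverges, even if the map and the initial state are known. A noisy measurement of $\dot\Theta$ makes it bounded (Proposition~\ref{pr:rate}).
\item For a nonnegative spatial weight of bounded variation and white jitter, the same two sensors permit a bounded mean loss exactly when the modal coefficients of the weight are absolutely summable (Theorem~\ref{th:weight}). The uniform weight of \cite{MCOK26} misses this condition by a harmonic series.
\item For the uniform weight without jitter, if only $y$ is measured and the initial state is unknown but of bounded energy, the minimax mean loss has exact order $T^{-4/9}$ (Theorem~\ref{th:minimax}).
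\end{enumerate}
The upper bounds hold from every initial state of finite energy. The controller needs the PDE, the curvature bounds, the noise parameters and, in the third result, the energy bound. Its effort is not constrained.

The following heuristic explains the first two results. A probe of amplitude $a$ costs $a^2$. It allows a mode with coefficient $b_k$ to be tracked with mean-square error of order $\sigma\varepsilon b_k/a$. Optimizing $a$ gives $(\sigma\varepsilon\sum b_k)^{2/3}$. For the uniform weight, $b_k$ has order $1/k$, and about $e^\Lambda$ modes need to be tracked.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:lower} derives inequalities that every controller obeys, and Section~\ref{sec:design} constructs the matching controller. The theorems are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes.

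\medskip\noindent\textbf{Preliminaries:}
Let $P=4D$ and $\mu_k=(2k-1)\pi/(2D)$ for $k\ge1$. For $P$-periodic functions of time we use $\langle f,g\rangle=P^{-1}\int_0^Pfg\,dt$ and the associated norm $\|\cdot\|$. The orthogonal projection on constants is $\Pi_0$, and the one on the span of $\cos\mu_kt$ and $\sin\mu_kt$ is $\Pi_k$. The letters $c,C$ denote positive constants depending only on the curvature bounds $m,L$ below. Constants in $\Oo(\cdot)$ may depend on the other data, but not on time, on the indices $j,k$, or on $\tau$.

We use two standard facts on the Kullback--Leibler divergence. First, let $\mathbb P,\mathbb P'$ be the laws on $[0,T]$ of solutions, started at zero, of $dX=f\,dt+dB$ and $dX=f'\,dt+dB$. Here $B$ is a vector Brownian motion, and the drifts $f,f'$ are nonanticipative and square integrable along every continuous path. Girsanov's theorem \cite[Ch.~7]{LS01} gives
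\begin{equation}\label{eq:girs}
\KL(\mathbb P\|\mathbb P')=\tfrac12\,\E_{\mathbb P}\int_0^T|f-f'|^2dt .
\end{equation}
Second, any two laws satisfy \cite[Sec.~2.4]{Ts09}
\begin{equation}\label{eq:hell}
\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\le\KL(\mathbb P\|\mathbb P'),\qquad
\int\min\{d\mathbb P,d\mathbb P'\}\ge1-\sqrt{\KL(\mathbb P\|\mathbb P')/2}.
\end{equation}

\section{Extremum Seeking Formulation with Noise}\label{sec:form}

\subsection{Map, Wave PDE and Actuator Jitter}

The plant is
\begin{gather}
y(t)=Q(\Theta(t)),\qquad \Theta(t)=\int_0^Db(x)\alpha(x,t)\,dx,\label{eq:plant1}\\
\partial_{tt}\alpha=\partial_{xx}\alpha,\qquad\partial_x\alpha(0,t)=0,\qquad\alpha(D,t)=\theta(t)+\xi(t),\label{eq:plant2}
\end{gather}
where $\theta$ is the command and $\xi$ is the jitter. The model of \cite{MCOK26} has $b\equiv1$, $\xi=0$ and a quadratic $Q$. The next two assumptions hold throughout.

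\begin{assumption}\label{as:Q}
The map $Q\in C^2(\mathbb R)$ satisfies $0<m\le-Q''\le L$. Its maximizer is $\Theta^*$ and its maximum is $y^*$.
\end{assumption}

\begin{assumption}\label{as:b}
The weight $b$ is nonnegative, has bounded variation, and satisfies $\int_0^Db=D$. The initial state is deterministic, has finite energy $\mathcal E=\frac12\int_0^D[(\partial_t\alpha)^2+(\partial_x\alpha)^2](x,0)\,dx$, and satisfies $\alpha(D,0)=0$.
\end{assumption}

The last condition places the origin at the initial position of the actuator. The jitter is
\[
\xi(t)=\varepsilon\int_0^t\kappa_\tau(t-s)\,dW(s),\qquad\varepsilon\ge0,\quad0\le\tau\le D,
\]
where $W$ is a Brownian motion and $\kappa_\tau$ is the symmetric triangular probability density on $[0,\tau]$. For $\tau>0$ the jitter is continuously differentiable, so the string has finite energy at all times. For $\tau=0$, $\kappa_0$ is the Dirac mass, the jitter is white, and $\Theta$ is defined by \eqref{eq:io} below.

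\subsection{Input--Output Representation}

By d'Alembert's formula, the response from rest to a boundary input $\theta$ is $F(t-D+x)+F(t-D-x)$, where $F$ vanishes for negative times and
\begin{equation}\label{eq:flat}
\theta(t)=F(t)+F(t-2D).
\end{equation}
Put $p(u)=b(|u-D|)$ on $[0,2D)$ and extend it to $\mathbb R$ by $p(u+2D)=-p(u)$. Since $F(t)=\sum_{n\ge0}(-1)^n\theta(t-2nD)$, the contribution of $\theta$ to $\Theta$ is
\begin{equation}\label{eq:K}
(KF)(t):=\int_0^{2D}p(u)F(t-u)\,du=\int_0^tp(t-s)\theta(s)\,ds .
\end{equation}
With $p_\tau=\kappa_\tau*(p\mathbf 1_{[0,\infty)})$, it follows that
\begin{equation}\label{eq:io}
\Theta(t)=w(t)+(KF)(t)+z(t),\qquad z(t)=\varepsilon\int_0^tp_\tau(t-s)\,dW(s),
\end{equation}
where $w$ is the free response. The kernel $p_\tau$ has locally bounded variation, so integration by parts defines $z$ path by path as a continuous function. On $[\tau,\infty)$, $p_\tau$ equals the $P$-periodic function $\tilde p=\kappa_\tau*p$.

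The functions $p,\tilde p,w$ change sign under a shift by $2D$, so they contain only the frequencies $\mu_k$. Let $\hat b(\mu)=\int_0^Db(x)\cos\mu x\,dx$. For $k\ge1$, define
\begin{equation}\label{eq:bk}
b_k=\|\Pi_kp\|=\frac{\sqrt2}{D}|\hat b(\mu_k)|,\qquad
q_k=\|\Pi_k\tilde p\|=b_k\Big(\frac{\sin(\mu_k\tau/4)}{\mu_k\tau/4}\Big)^2,\qquad
w_k=\|\Pi_kw\|,
\end{equation}
with $q_k=b_k$ when $\tau=0$. The free motion is $\sum_kA_k(t)\cos\mu_kx$, where $A_k$ is a sinusoid of frequency $\mu_k$. Thus $w=\sum_k\hat b(\mu_k)A_k$ and $\mathcal E=\frac D2\sum_k\mu_k^2\|A_k\|^2$, which gives $w_k=\Oo(b_k/k)$. For $b\equiv1$ we have $|\hat b(\mu_k)|=1/\mu_k$, and hence
\begin{equation}\label{eq:unif}
\frac1{3k}\le b_k\le\frac1k,\qquad\sum_{k\ge1}k^4w_k^2\le D^3\mathcal E\le50\sum_{k\ge1}k^4w_k^2 .
\end{equation}

\subsection{Sensors and Control Objective}

The measurements are
\begin{equation}\label{eq:sens}
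dY_1=y\,dt+\sigma\,dW_1,\qquad dY_2=\Theta\,dt+\sigma_2\,dW_2,\qquad\sigma,\sigma_2>0,
\end{equation}
where all Brownian motions are independent. A \emph{controller} is a measurable, nonanticipative map from continuous records $(Y_1,Y_2)$ to locally integrable commands $\theta$, for which the closed loop has a weak solution. It may be nonlinear, time varying and infinite dimensional. It may also use an independent random seed, in which case \eqref{eq:girs} is applied conditionally on the seed.

The objective is to minimize the mean loss
\[
J(T)=\frac1T\int_0^T\E\,[y^*-y(t)]\,dt .
\]
Write $e=\Theta-\Theta^*$, $\rho(t)=\E\,e(t)^2$ and $\bar\rho(T)=T^{-1}\int_0^T\rho\,dt$. Assumption~\ref{as:Q} gives $\frac m2\bar\rho\le J\le\frac L2\bar\rho$, so it suffices to estimate $\bar\rho$.

\section{Lower Bounds for Arbitrary Controllers}\label{sec:lower}

\subsection{A Closed-Loop Information Inequality}

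The first lemma perturbs the driving noise, as in the filtering bound of Bobrovsky and Zakai \cite{BZ76}. It also uses the principle, familiar from bandit lower bounds \cite{Sh13,BGZ15}, that the output of a map is informative only away from its optimum. Define
\[
I(\rho)=L^2\rho/\sigma^2+1/\sigma_2^2 .
\]

\begin{lemma}\label{lem:info}
Let $0<T_1\le T/2$, $g\in L^2(0,T_1)$ and $\psi(t)=\varepsilon\int_0^tp_\tau(t-s)g(s)\,ds$. Every controller with $\bar\rho=\bar\rho(T)<\infty$ satisfies
\begin{equation}\label{eq:info}
\psi(T_1)^2\le8\bar\rho\Big(\int_0^{T_1}g^2+I(\bar\rho)\int_0^{T_1}\psi^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in[T/2,T]$ with $\rho(t)<\infty$. Let $g_t,\psi_t$ be the translates of $g,\psi$ to $[t-T_1,t]$, extended by zero to the left. Let $\mathbb P$ be the law of $(W,Y_1,Y_2)$ on $[0,t]$, and let $\mathbb P^\delta$ be the law of $(W+\delta\int_0^\cdot g_t,Y_1,Y_2)$.

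By \eqref{eq:io}, $\Theta$ is a nonanticipative functional of this triple. The shift leaves the measurements, and therefore the command, unchanged. It thus adds exactly $\delta\psi_t$ to the functional $\Theta$. Consequently the drift of the triple is $(0,Q(\Theta),\Theta)$ under $\mathbb P$ and $(\delta g_t,Q(\Theta-\delta\psi_t),\Theta-\delta\psi_t)$ under $\mathbb P^\delta$. Since $|Q(\Theta)-Q(\Theta-h)|\le L|h|(|e|+|h|/2)$, formula \eqref{eq:girs} yields
\[
\KL(\mathbb P\|\mathbb P^\delta)\le\tfrac12\delta^2\mathcal I(t)+o(\delta^2),\qquad
\mathcal I(t)=\int_0^{T_1}\big[g(s)^2+I(\rho(t-T_1+s))\psi(s)^2\big]ds .
\]
The law of $e(t)$ under $\mathbb P^\delta$ is that of $e(t)+\delta\psi(T_1)$ under $\mathbb P$. By Cauchy--Schwarz and \eqref{eq:hell},
\[
\delta^2\psi(T_1)^2=\Big(\int e(t)\,(d\mathbb P^\delta-d\mathbb P)\Big)^2
\le2\,\KL(\mathbb P\|\mathbb P^\delta)\,\big[\rho(t)+\E\,(e(t)+\delta\psi(T_1))^2\big].
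\]
Dividing by $\delta^2$ and letting $\delta\to0$ gives $|\psi(T_1)|\le\sqrt{2\rho(t)\mathcal I(t)}$. We integrate over $[T/2,T]$ and apply Cauchy--Schwarz again:
\[
\frac{T^2}4\psi(T_1)^2\le2T\bar\rho\int_{T/2}^T\mathcal I(t)\,dt\le2T^2\bar\rho\Big(\int_0^{T_1}g^2+I(\bar\rho)\int_0^{T_1}\psi^2\Big).
\]
The last step uses Fubini's theorem and the fact that $I$ is affine and positive.
\end{proof}

\subsection{A Perturbation That Focuses Many Modes}

We now choose $g$ so that many modes are excited slowly and come into phase at time $T_1$. For $0\le t\le P$, let $f_t(s)=p(t-s)\mathbf 1_{[0,t]}(s)$ on $[0,P]$, extended periodically, and put
\[
\eta_n^2=\sup_{0\le t\le P}\sum_{k>n}\|\Pi_kf_t\|^2 .
\]
The family $\{f_t\}$ is compact in $L^2$, so $\eta_n\to0$. Taking $t=P$ shows that $b_k\le\eta_n$ for $k>n$. If $b\equiv1$, then $f_t$ has variation at most $4$ per period. In that case $\|\Pi_kf_t\|^2\le8/(\pi(2k-1))^2\le k^{-2}$, and $\eta_n^2\le1/n$.

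\begin{lemma}\label{lem:focus}
Let $\varepsilon,\lambda>0$ and $\lambda\eta_n\le1$. Let $\mathcal K$ be a finite nonempty set of integers $k>n$, each satisfying $\mu_k\tau\le1$ and $\lambda b_kT\ge6P$. Then, for every controller,
\begin{equation}\label{eq:focus}
\varepsilon^2P^2I(\bar\rho(T))\le\lambda^2\quad\Longrightarrow\quad\bar\rho(T)\ge\frac{\varepsilon^2P}{224\,\lambda}\sum_{k\in\mathcal K}b_k .
\end{equation}
\end{lemma}

\begin{proof}
All sums run over $\mathcal K$. Let $B=\sum b_k$, $N_k=\lceil1/(\lambda b_k)\rceil$, $N=\max N_k$ and $T_1=(N+1)P$. Since $\lambda b_k\le1$, we have $N_k\le2/(\lambda b_k)$ and $N_k+1\le3/(\lambda b_k)$, so $T_1\le T/2$. Also $q_k\ge b_k/2$ by \eqref{eq:bk}. The functions $\phi_k(s)=(\Pi_k\tilde p)(-s)/q_k$ are orthonormal. Take
\[
g=\sum\frac{\phi_k}{N_kP}\,\mathbf 1_{[(N-N_k)P,\,NP]} .
\]
On the support of $g$ we have $p_\tau(T_1-s)=\tilde p(-s)$. Orthogonality on each period gives
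\begin{equation}\label{eq:g}
\psi(T_1)=\varepsilon\sum q_k\ge\frac{\varepsilon B}2,\qquad\int g^2=\sum\frac1{N_kP}\le\frac{\lambda B}P .
\end{equation}

Next, $\psi=\varepsilon\kappa_\tau*\psi_0$ with $\psi_0(t)=\int_0^tp(t-s)g(s)\,ds$. Young's inequality gives $\int_0^{T_1}\psi^2\le\varepsilon^2\int_0^{T_1}\psi_0^2$. For $t\in[iP,(i+1)P]$ and $0\le i\le N$, splitting the integral at $iP$ gives
\[
\psi_0(t)=\sum\frac{(i-N+N_k)_+}{N_k}\,\langle p(t-\cdot),\phi_k\rangle+P\langle f_{t-iP},g_i\rangle,
\]
where $g_i$ is the periodic function that equals $g$ on this period.

In the first sum, the $k$th term is a sinusoid of frequency $\mu_k$ and amplitude at most $b_k$, and it is nonzero on only $N_k$ periods. The square of this sum therefore has integral at most $P\sum N_kb_k^2\le2PB/\lambda$. The last term is at most $P\eta_n\|g_i\|$ in absolute value, so its square has integral at most $P^2\eta_n^2\int g^2\le PB/\lambda$. Hence $\int_0^{T_1}\psi^2\le6\varepsilon^2PB/\lambda$.

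Under the hypothesis in \eqref{eq:focus}, this bound, \eqref{eq:g} and Lemma~\ref{lem:info} give $\varepsilon^2B^2/4\le56\,\bar\rho\lambda B/P$, which is the claim.
\end{proof}

\section{Boundary Control and Closed-Loop System}\label{sec:design}

The controller learns a periodic correction that cancels the vibration seen by the map. It combines Kiefer--Wolfowitz stochastic approximation \cite{KW52} with a bank of harmonics, as in repetitive control \cite{HYON88}. Extremum seeking over the coefficients of a repeated input appears in \cite{KNK16}. Here the bank grows with time and each mode has its own gain. Indices $k\ge1$ with $b_k=0$ do not occur in $w$ or $\tilde p$, and we omit them throughout.

\subsection{Trajectory Generation}

Time is divided into epochs $[t_j,t_{j+1})$, where $t_j=4P(j-1)$ for $j\ge1$. The first period of an epoch is used for steering and the other three for measuring. Set
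\begin{equation}\label{eq:const}
\omega=\frac\pi{6D},\qquad\nu=\varepsilon\sqrt{5P}\,\sup b,\qquad\underline a=\frac{8L\nu}m,\qquad\bar\gamma=\frac m{24L^2}.
\end{equation}
At time $t_j$ the controller selects a \emph{plan} $v_j$, which is a constant plus finitely many sinusoids of frequencies $\mu_k$. It also uses a deterministic amplitude $a_j>0$ with $a_j\ge\underline a$. We set $v_0=v_1=0$ and $a_0=0$.

The operator $K$ maps a sinusoid $f$ of frequency $\mu\ge0$ to $2\hat b(\mu)f(\cdot-D)$, and $\hat b(\omega)\ge D\cos(\pi/6)$. We can therefore invert it frequency by frequency and define
\[
F_j=K^{-1}(v_j+a_j\sin\omega t).
\]
Let $\chi(t)=\cos^2(\pi t/P)$ on $[0,2D]$, with $\chi=1$ to the left and $\chi=0$ to the right of this interval. The command is \eqref{eq:flat} with
\begin{equation}\label{eq:F}
F(t)=F_j(t)-\chi(t-t_j)\,[F_j(t)-F_{j-1}(t)],\qquad t_j\le t<t_{j+1}.
\end{equation}
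For $b\equiv1$, the steady probing part of this command is $a_j\omega\cot(\omega D)\sin\omega t$, which is the signal found in \cite[Lemma~1]{MCOK26}.

The error predicted at time $t_j$ is the periodic function
\[
x_j(t)=v_j(t)+w(t)+\varepsilon\int_0^{t_j}\tilde p(t-s)\,dW(s)-\Theta^* .
\]
Let $\E_j$ denote expectation given all noises up to $t_j$, and put $q_0=0$. Then
\begin{equation}\label{eq:rec}
x_{j+1}=x_j+(v_{j+1}-v_j)+d_j,\qquad\E_jd_j=0,\qquad\E_j\|\Pi_kd_j\|^2=4P\varepsilon^2q_k^2,
\end{equation}
where $d_j=\varepsilon\int_{t_j}^{t_{j+1}}\tilde p(\cdot-s)\,dW(s)$. In particular, $\E\|d_j\|^2\le\nu^2$.

\begin{lemma}\label{lem:traj}
On epoch $j$,
\begin{equation}\label{eq:err}
e=x_j+a_j\sin\omega t+\zeta_j-r_j,\qquad r_j=K[\chi(\cdot-t_j)(F_j-F_{j-1})],
\end{equation}
where $\zeta_j(t)$ is centered Gaussian with variance at most $\nu^2$. For $t\ge t_j+P$, we have $r_j(t)=0$, and $\zeta_j(t)$ is independent of the noises up to $t_j$. If $b\equiv1$, $T\ge D$ and $N=\lceil T/(4P)\rceil$, then
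\begin{equation}\label{eq:rho}
\bar\rho(T)\le\frac CN\sum_{j=1}^N\big(\E\|x_j\|^2+a_j^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{eq:F} remains valid on $[t_j-2D,t_j]$, where $F=F_{j-1}$. Applying $K$ and using \eqref{eq:io} gives \eqref{eq:err} with
\[
\zeta_j(t)=\varepsilon\int_{t_j}^tp_\tau(t-s)\,dW(s)+\varepsilon\int_0^{t_j}(p_\tau-\tilde p)(t-s)\,dW(s).
\]
Both kernels are bounded by $\sup b$, and the second vanishes for $t-s\ge\tau$. This proves the claims on $\zeta_j$. The claim on $r_j$ holds because $K$ has memory $2D$ and $\chi$ vanishes after $2D$.

Let $b\equiv1$, so that $(Kf)(t)=\int_{t-2D}^tf$. Write $v_j-v_{j-1}=v^0+v^1$, where $v^0$ is constant and $\Pi_0v^1=0$. Then $K^{-1}(v_j-v_{j-1})=v^0/(2D)+\dot v^1/2$. Integrating the term with $\dot v^1$ by parts gives
\[
|r_j(t)|\le|v^0|+|v^1(t)|+C\|v^1\|+C|a_j-a_{j-1}| .
\]
For $j\ge2$, \eqref{eq:rec} gives $\|v_j-v_{j-1}\|\le\|x_j\|+\|x_{j-1}\|+\|d_{j-1}\|$. We obtain \eqref{eq:rho} by squaring \eqref{eq:err} and integrating over the first $N$ epochs, since $\nu\le a_j$ and $PN\le4T$.
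\end{proof}

\subsection{Demodulation and Update Law}

Choose integers $0\le n_1\le n_2\le\cdots$, and set $n_0=-1$. Choose gains $\gamma_{jk}$, for $0\le k\le n_j$, such that
\begin{equation}\label{eq:gain}
0<\gamma_{jk}\le\bar\gamma,\qquad\frac1{\gamma_{jk}}-\frac1{\gamma_{j-1,k}}\le\frac m4\quad\text{for }k\le n_{j-1}.
\end{equation}
Let $\mathcal H_j$ be the range of $\sum_{k\le n_j}\Pi_k$. The gradient estimate $\hat G_j\in\mathcal H_j$ and the next plan are defined by
\begin{gather}
\langle\hat G_j,\phi\rangle=\frac1{3P}\int_{t_j+P}^{t_{j+1}}\phi(t)\,\frac2{a_j}\sin(\omega t)\,dY_1(t)\quad\text{for all }\phi\in\mathcal H_j,\label{eq:G}\\
v_{j+1}=v_j+\Gamma_j\hat G_j,\qquad\Gamma_j=\sum_{k\le n_j}\gamma_{jk}\Pi_k .\label{eq:upd}
\end{gather}
This controller uses only $Y_1$, and its closed loop is solved one epoch at a time.

Put $w_0=|\Theta^*|$ and $u_{jk}=w_k^2+\varepsilon^2t_jq_k^2$. The costs of tracking and of truncation are, respectively,
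\begin{equation}\label{eq:costs}
h_j=\sum_{k\le n_j}\Big(\frac{\sigma^2\gamma_{jk}}{Pa_j^2}+\frac{P\varepsilon^2q_k^2}{\gamma_{jk}}\Big),\qquad
\ell_j=\sum_{k>n_j}u_{jk}+\sum_{n_{j-1}<k\le n_j}\frac{u_{jk}}{\gamma_{jk}} .
\end{equation}

\begin{lemma}\label{lem:lyap}
For every $N\ge1$, the closed loop satisfies
\begin{equation}\label{eq:sum}
\sum_{j=1}^N\E\|x_j\|^2\le C\sum_{j=1}^N(a_j^2+h_j+\ell_j).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the gradient estimate.} For $t\in[0,P)$ and $i=1,2,3$, let $s_i(t)$ and $\zeta_{ji}(t)$ be the values of $\sin(\omega\,\cdot)$ and $\zeta_j$ at time $t_j+iP+t$. Since $\omega P=2\pi/3$, we have $\sum s_i=0$ and $\sum s_i^2=3/2$. Let $G_j=Q'(\Theta^*+x_j)$, so that $|G_j|\le L|x_j|$. Taylor's formula gives
\[
\frac2{3a_j}\sum_is_i\,Q(\Theta^*+x_j+a_js_i+\zeta_{ji})=G_j+R_j,\qquad
|R_j|\le\frac{2L}{3a_j}\sum_i\big(|x_j||\zeta_{ji}|+a_j^2+\zeta_{ji}^2\big).
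\]
By Lemma~\ref{lem:traj}, Minkowski's inequality and $a_j\ge\underline a$,
\begin{equation}\label{eq:R}
(\E_j\|R_j\|^2)^{1/2}\le\frac{2L}{a_j}\big(\nu\|x_j\|+a_j^2+\sqrt3\,\nu^2\big)\le\frac m4\|x_j\|+3La_j .
\end{equation}
By \eqref{eq:err} and \eqref{eq:G}, $\hat G_j$ is the projection of $G_j+R_j$ on $\mathcal H_j$ plus a sensor noise term $\mathcal N_j\in\mathcal H_j$ with $\E_j\mathcal N_j=0$. From \eqref{eq:R} and the It\^o isometry,
\begin{equation}\label{eq:mom}
\E_j\|G_j+R_j\|^2\le4L^2\|x_j\|^2+18L^2a_j^2,\qquad
\E_j\langle\mathcal N_j,\phi\rangle^2=\frac{2\sigma^2}{3Pa_j^2}\|\phi\|^2\quad(\phi\in\mathcal H_j).
\end{equation}
By induction, every $x_j$ has a finite second moment.

\emph{Step 2: one epoch.} Write $x_j=\bar x_j+x_j^\perp$, with $\bar x_j\in\mathcal H_j$ and $x_j^\perp$ orthogonal to $\mathcal H_j$. Strong concavity gives $\langle x_j,G_j\rangle\le-m\|x_j\|^2$. Together with \eqref{eq:R}, this yields
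\begin{align*}
\E_j\langle\bar x_j,G_j+R_j\rangle&\le-\tfrac{3m}4\|x_j\|^2+L\|x_j\|\big(\|x_j^\perp\|+3a_j\big)\\
&\le-\tfrac m2\|x_j\|^2+C\big(\|x_j^\perp\|^2+a_j^2\big).
\end{align*}
Consider the Lyapunov function $V_j(x)=\sum_{k\le n_j}\|\Pi_kx\|^2/\gamma_{jk}$. In the expansion of $V_j(x_{j+1})$ through \eqref{eq:rec} and \eqref{eq:upd}, the products of $x_j$ with $\mathcal N_j$ and with $d_j$ have zero conditional mean. Each $\Pi_k$ has rank at most two, so
\[
\E_jV_j(x_{j+1})\le V_j(x_j)+2\E_j\langle\bar x_j,G_j+R_j\rangle+3\bar\gamma\,\E_j\|G_j+R_j\|^2+Ch_j .
\]
Since $12\bar\gamma L^2=m/2$, we obtain
\begin{equation}\label{eq:step}
\E_jV_j(x_{j+1})\le V_j(x_j)-\tfrac m2\|x_j\|^2+C\big(a_j^2+h_j+\|x_j^\perp\|^2\big).
\end{equation}

\emph{Step 3: summation.} For $k>n_{j-1}$ we have $\Pi_kv_j=0$, so $\E\|\Pi_kx_j\|^2=u_{jk}$. Hence $\E\|x_j^\perp\|^2\le\ell_j$. With $V_0=0$, condition \eqref{eq:gain} also gives
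\[
\E V_j(x_j)\le\E V_{j-1}(x_j)+\tfrac m4\E\|x_j\|^2+\ell_j .
\]
Substituting both bounds in the expectation of \eqref{eq:step} and summing over $j$ proves \eqref{eq:sum}.
\end{proof}

\section{Analysis of the Optimal Loss}\label{sec:main}

\subsection{The Uniform Weight under Jitter}

\begin{theorem}\label{th:log}
Consider \eqref{eq:plant1}--\eqref{eq:plant2} with the sensors \eqref{eq:sens}, under Assumptions~\ref{as:Q} and~\ref{as:b}. Let $b\equiv1$, $\varepsilon>0$, $\tau\in[0,D]$, $T\ge D$ and
\[
\Lambda=\log\min\{T/D,\;D/\tau\},\qquad D/0=\infty .
\]
\begin{enumerate}
\item[(i)] There is $\Lambda_0$, depending only on $D,L,\varepsilon,\sigma,\sigma_2$, such that, for every map, initial state and controller,
\[
J(T)\ge c\,(\sigma\varepsilon\Lambda)^{2/3}\qquad\text{whenever }\Lambda\ge\Lambda_0 .
\]
In particular, if $\tau=0$, then $\limsup_{t\to\infty}\E|y(t)-y^*|=\infty$.
\item[(ii)] There is a controller, which uses only $Y_1$ and depends only on $D,m,L,\varepsilon,\sigma,\tau$, such that, for every map and initial state,
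\[
J(T)\le C\,(\sigma\varepsilon\Lambda)^{2/3}+\Oo(1),
\]
where the last term is uniform in $T$ and $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $M=(\sigma\varepsilon\Lambda/L)^{2/3}$. We may assume that $\bar\rho(T)\le M$, since otherwise the claim holds. Take
\[
\lambda=2\varepsilon PL\sqrt M/\sigma,\qquad n=\lceil\lambda^2\rceil,\qquad\mathcal K=\{k:n<k\le e^{\Lambda/2}\}.
\]
Then $\lambda\eta_n\le1$, and $\lambda$ is proportional to $\Lambda^{1/3}$. For large $\Lambda$ we have $I(M)\le4L^2M/\sigma^2$, so the hypothesis in \eqref{eq:focus} holds. For large $\Lambda$, \eqref{eq:unif} also gives, for all $k\in\mathcal K$,
\[
\mu_k\tau\le\pi e^{-\Lambda/2}\le1,\qquad\lambda b_kT\ge\tfrac13\lambda De^{\Lambda/2}\ge6P,
\]
and $\sum_{\mathcal K}b_k\ge\Lambda/6-\Oo(\log\Lambda)\ge\Lambda/7$. The size of $\Lambda$ required for these inequalities depends only on $D,L,\varepsilon,\sigma,\sigma_2$. Lemma~\ref{lem:focus} now yields
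\[
\bar\rho(T)\ge\frac{\varepsilon^2P\Lambda}{1568\,\lambda}=\frac M{3136}.
\]

(ii) Let $\bar q_0=1$ and $\bar q_k=k^{-1}\min\{1,3D/(k\tau)\}$ for $k\ge1$. By \eqref{eq:bk} and \eqref{eq:unif}, $q_k\le\bar q_k$. For $k\ge1$ we also have $k^{-2}\le\bar q_k\le k^{-1}$ and $w_k=\Oo(k^{-2})$. Hence $u_{jk}=\Oo(j\bar q_k^2)$. With $\Lambda_j=\sum_{k=0}^j\bar q_k$, choose
\[
n_j=j,\qquad a_j=\max\{\underline a,(\sigma\varepsilon\Lambda_j)^{1/3}\},\qquad\gamma_{jk}=\min\{\bar\gamma,\;P\varepsilon a_j\bar q_k/\sigma\}.
\]
The gains are nondecreasing in $j$, so \eqref{eq:gain} holds. Moreover, $1/\gamma_{jk}=\Oo(1/\bar q_k)$. From \eqref{eq:costs},
\[
h_j\le\frac{2\sigma\varepsilon\Lambda_j}{a_j}+\frac{P\varepsilon^2}{\bar\gamma}\sum_{k\ge0}\bar q_k^2\le2a_j^2+\Oo(1),\qquad
\ell_j=\Oo\Big(j\sum_{k>j}k^{-2}+j\bar q_j\Big)=\Oo(1).
\]
For $j\le N=\lceil T/(4P)\rceil$ we have $j\le T/D$, and therefore $\Lambda_j\le\Lambda+C$. The bound follows from \eqref{eq:rho} and \eqref{eq:sum}.
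\end{proof}

Part (i) applies even to a controller designed with exact knowledge of the map and the initial state. The obstruction is the estimation of the vibration. It is removed by measuring $\dot\Theta$, which corresponds to the first state integral in the law of \cite{MCOK26}, even if that measurement is noisy.

\begin{proposition}\label{pr:rate}
Let $b\equiv1$ and $\varepsilon>0$. Suppose that $Y_3$ is also measured, where $dY_3=d\Theta+\sigma_3\,dW_3$ and $\sigma_3\ge0$. There is a controller using $Y_1$ and $Y_3$ for which, for every map and initial state, $J(T)=\Oo(1)$ uniformly in $T\ge D$ and $\tau\in[0,D]$.
\end{proposition}

\begin{proof}
Take $a_j=\underline a$, $n_j=0$ and $\gamma_{j0}=\bar\gamma$. Let $\hat x_j$ be the periodic extension of $Y_3(t)-\underline a\sin\omega t$ from the last period of epoch $j$. Replace \eqref{eq:upd} by
\[
v_{j+1}=v_j+\bar\gamma\hat G_j-\sum_{k=1}^j\Pi_k\hat x_j .
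\]
By \eqref{eq:err}, on that period $\hat x_j-x_j$ is a constant plus $\zeta_j+\sigma_3(W_3-W_3(t_j))$. The latter function has mean-square norm $\Oo(1)$. By \eqref{eq:rec}, the modes $1,\dots,j$ of $x_{j+1}$ therefore have total mean square $\Oo(1)$. The higher modes contribute $\sum_{k>j}u_{j+1,k}=\Oo(1)$. Thus $\E\|x_j^\perp\|^2=\Oo(1)$ for all $j$.

The recursion for $\Pi_0x_j$ is unchanged, so \eqref{eq:step} still holds, with $V_j$ independent of $j$. Summing it gives $\sum_{j\le N}\E\|x_j\|^2=\Oo(N)$. Since \eqref{eq:rho} holds for any sequence of plans, the claim follows.
\end{proof}

\subsection{General Spatial Weights}

\begin{theorem}\label{th:weight}
Consider \eqref{eq:plant1}--\eqref{eq:plant2} with the sensors \eqref{eq:sens}, under Assumptions~\ref{as:Q} and~\ref{as:b}. Let $\varepsilon>0$ and $\tau=0$. If
\begin{equation}\label{eq:wiener}
\sum_{k\ge1}\Big|\int_0^Db(x)\cos(\mu_kx)\,dx\Big|<\infty,
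\end{equation}
then there is a controller, which uses only $Y_1$ and depends only on $D,b,m,L,\varepsilon$, such that $\sup_{T\ge D}J(T)<\infty$ for every map and initial state. If \eqref{eq:wiener} fails, then $J(T)\to\infty$ for every map, initial state and controller.
\end{theorem}

\begin{proof}
Condition \eqref{eq:wiener} means that $\sum b_k<\infty$. Suppose that it fails and that $\bar\rho(T)\le M$ for arbitrarily large $T$. Fix $\lambda=\varepsilon P\sqrt{I(M)}$, and then $n$ with $\lambda\eta_n\le1$. Choose a finite set $\mathcal K$ of indices $k>n$ with $b_k>0$ such that $\sum_{\mathcal K}b_k>224\lambda M/(\varepsilon^2P)$. Lemma~\ref{lem:focus} applies to all sufficiently large such $T$ and gives $\bar\rho(T)>M$, a contradiction.

Now suppose that $\sum b_k<\infty$. Choose nondecreasing $n_j$ with $\sum_{k>n_j}b_k\le1/j$, and set
\[
a_j=\underline a,\qquad\gamma_{j0}=\bar\gamma,\qquad\gamma_{jk}=\bar\gamma\,b_k/\sup b\quad(k\ge1).
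\]
Condition \eqref{eq:gain} holds because $b_k\le\|p\|\le\sup b$. Since $q_k=b_k$, we have $h_j=\Oo(1)$ and $u_{jk}=\Oo(jb_k^2)$ for $k\ge1$. Hence $\ell_1<\infty$, and $\ell_j=\Oo(j\sum_{k>n_{j-1}}b_k)=\Oo(1)$ for $j\ge2$. Lemma~\ref{lem:lyap} gives $\sum_{j\le N}\E\|x_j\|^2=\Oo(N)$.

It remains to bound the steering errors in \eqref{eq:err}. The function $r_1$ is deterministic and bounded. For $j\ge1$ we have $F_{j+1}-F_j=K^{-1}\Gamma_j\hat G_j$. The operator $K^{-1}$ multiplies the norm of mode $k\ge1$ by $1/(\sqrt2Db_k)$, so $K^{-1}\Gamma_j$ is bounded uniformly in $j$. Thus $r_{j+1}(t)=\langle\hat G_j,\phi_{jt}\rangle$ for a deterministic $\phi_{jt}\in\mathcal H_j$ of norm $\Oo(1)$. By \eqref{eq:mom}, $\E\,r_{j+1}(t)^2=\Oo(1+\E\|x_j\|^2)$. Squaring and integrating \eqref{eq:err} gives $\bar\rho(T)=\Oo(1)$.
\end{proof}

\subsection{Unknown Initial State without Jitter}

With a perfect actuator the mean loss can tend to zero. If only $y$ is measured, however, the initial vibration makes the convergence slower than for a static map.

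\begin{theorem}\label{th:minimax}
Let $b\equiv1$ and $\varepsilon=0$, and fix $\mathcal E_0>0$ and $\Theta_0\ge0$. Let $J^*(T)=\inf\sup J(T)$. The infimum is over controllers that use only $Y_1$. The supremum is over the maps and initial states in Assumptions~\ref{as:Q} and~\ref{as:b} with $|\Theta^*|\le\Theta_0$ and $\mathcal E\le\mathcal E_0$. For all sufficiently large $T$,
\[
c\,(\mathcal E_0D^3\sigma^8)^{1/9}\,T^{-4/9}\le J^*(T)\le C\,(\mathcal E_0D^3\sigma^8)^{1/9}\,T^{-4/9}.
\]
The upper bound is attained by a controller that does not depend on $T$.
\end{theorem}

\begin{proof}
Write $A^2=\mathcal E_0D^3$.

\emph{Lower bound.} We use Assouad's method \cite{Ts09}. Since $TJ(T)$ is nondecreasing, we may assume that $T$ is a multiple of $P$. Take $Q(\Theta)=-L\Theta^2/2$, $\phi_k=\sqrt2\cos\mu_kt$ and
\[
n=\Big\lfloor\Big(\frac{L^2A^4T}{80\sigma^2}\Big)^{1/9}\Big\rfloor,\qquad\delta^4=\frac{\sigma^2}{32L^2nT}.
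\]
For $\varsigma\in\{-1,1\}^n$, consider the initial state whose free response is $w=\delta\sum_{k=1}^n\varsigma_k\phi_k$. We have $50\delta^2n^5\le A^2$, so its energy is at most $\mathcal E_0$ by \eqref{eq:unif}.

Fix a controller. We claim that $\bar\rho(T)\ge n\delta^2/2$ for some $\varsigma$. We may assume that $\bar\rho(T)\le n\delta^2$ for all $\varsigma$. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of $Y_1$ for two sign vectors that differ only in $\varsigma_k=\pm1$. By \eqref{eq:girs} and $\phi_k^2\le2$,
\[
\KL(\mathbb P_+\|\mathbb P_-)\le\frac{L^2}{2\sigma^2}\,\E_+\!\int_0^T(2\delta\phi_k)^2\big(|e|+\delta|\phi_k|\big)^2dt\le\frac{8L^2\delta^2T}{\sigma^2}(n\delta^2+\delta^2)\le\frac12 .
\]
The variable $X_k=T^{-1}\int_0^T\phi_k\,KF\,dt$ is determined by the command, and hence by what the controller observes. Since $(X_k+\delta)^2+(X_k-\delta)^2\ge2\delta^2$, \eqref{eq:hell} gives
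\[
\E_+(X_k+\delta)^2+\E_-(X_k-\delta)^2\ge\delta^2 .
\]
Bessel's inequality gives $T^{-1}\int_0^Te^2\ge\sum_k(X_k+\delta\varsigma_k)^2$. Averaging over $\varsigma$ proves the claim. Finally, for large $T$,
\[
n\delta^2=\frac\sigma L\sqrt{\frac n{32T}}\ge c\,A^{2/9}\sigma^{8/9}T^{-4/9}.
\]

\emph{Upper bound.} Here $\underline a=0$. Let $\bar n_j=(A^4Pj/\sigma^2)^{1/9}$ and choose
\[
n_j=\lceil\bar n_j\rceil,\qquad a_j=A/\bar n_j^2,\qquad\gamma_{jk}=\min\{\bar\gamma,\;4/(mj)\}.
\]
These gains satisfy \eqref{eq:gain}. Once $\bar n_j\ge1$, we have $h_j\le C\sigma^2\bar n_j/(Pja_j^2)=Ca_j^2$. By \eqref{eq:unif}, $\sum_{k>n_j}w_k^2\le a_j^2$. A mode that enters the bank at epoch $j$ contributes at most $Cjw_k^2$ to the second sum in $\ell_j$, and it has appeared in the first sum at each of the $j-1$ earlier epochs. Therefore
\[
\sum_{j\le N}\ell_j\le C\Big(\Theta_0^2+A^2+\sum_{j\le N}a_j^2\Big).
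\]
Since $a_j^2$ is proportional to $j^{-4/9}$, we have $\sum_{j\le N}a_j^2\le2Na_N^2$. With $N=\lceil T/(4P)\rceil$, \eqref{eq:rho} and \eqref{eq:sum} give $\bar\rho(T)\le Ca_N^2+\Oo(1/T)$, uniformly over the class. Because $a_N^2\le CA^{2/9}\sigma^{8/9}T^{-4/9}$, the proof is complete.
\end{proof}

\section{Analytical Examples}\label{sec:ex}

Under \eqref{eq:wiener}, the expansion of $b$ in the basis $\{\cos\mu_kx\}$ converges uniformly. Hence $b$ agrees almost everywhere with a continuous function that vanishes at $x=D$. By Theorem~\ref{th:weight}, the mean loss under white jitter therefore diverges whenever the weight has a jump or a nonzero limit at the actuator. This includes the average of the displacement over any subinterval.

Conversely, let $b$ be Lipschitz with $b(D)=0$. Then $\hat b(\mu_k)=-\mu_k^{-1}\int_0^Db'(x)\sin\mu_kx\,dx$, and \eqref{eq:wiener} follows from the inequalities of Bessel and Cauchy--Schwarz. An example is the weight proportional to $\min\{1,(D-x)/\delta\}$, for any $\delta\in(0,D)$. Tapering the uniform weight in an arbitrarily thin layer next to the actuator thus makes a bounded mean loss attainable.

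As $\delta\to0$, the open-loop variance $\varepsilon^2\int_0^tp^2$ of the tapered output tends to $\varepsilon^2t$, its value for the uniform weight. The divergence in Theorem~\ref{th:log} is therefore caused by the way the disturbance is spread over the modes, and its total variance does not reveal it.

\section{Conclusion}\label{sec:concl}

For the distributed wave model of \cite{MCOK26}, no ultimate bound on the expected loss survives white actuator and sensor noise if only the input and output of the map are measured. The best mean loss grows as $(\log T)^{2/3}$, and this order is attained with a probe whose amplitude grows as $(\log t)^{1/3}$. A rate sensor restores a bounded mean loss, and so does a weight with absolutely summable modal coefficients. Without jitter, feedback from the map output alone has minimax mean loss of order $T^{-4/9}$ over initial states of bounded energy.

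The numerical constants are not sharp. The upper bounds require an exactly known PDE and place no limit on the command or on the energy of the string. The effects of actuator constraints, an uncertain length and weak internal damping on these orders remain open.

\end{document}
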